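# Cycles of the exact LQP method for pseudomonotone variational inequalities

Claude

*Autonomous unpublished manuscript*

**Abstract** The convergence theorems for the exact Logarithmic-Quadratic Proximal (LQP) method on variational inequalities require the weight $\mu$ of the logarithmic term, relative to the quadratic term, to be at most one. We show that a bound on $\mu$ is necessary. For every $\mu>3$ we construct a smooth Lipschitz map, pseudomonotone on $R^3_+$ and with a unique solution, on which the method cycles. Two step sizes are used, and every subproblem has exactly one solution. For quasimonotone maps with a Minty solution, cycles exist in high dimension for every $\mu>1$, and this constant is sharp. For very large $\mu$ and periodic step sizes, the method cycles even on the optimality system of a linear program in one variable. The results cover both the original kernel and the entropic kernel of Bnouhachem. For pseudomonotone maps the range $1<\mu\le3$ is left open.

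**Keywords** Variational inequality · Pseudomonotone operator · Logarithmic-quadratic proximal method · Periodic orbit

## 1. Introduction

Given a continuous map $F:R^n_+\to R^n$, the problem VI$(F,R^n_+)$ asks for $x^*\ge0$ with

$$F(x^*)^T(y-x^*)\ge0,\quad\forall y\in R^n_+.\tag{1}$$

The LQP method of Auslender, Teboulle and Ben-Tiba [1, 2] replaces (1) by a sequence of equations in the open orthant. From $x^0>0$ and step sizes with $\inf_k\beta_k>0$, it computes $x^{k+1}>0$ satisfying

$$\beta_kF(x^{k+1})+G(x^{k+1},x^k)=0,\tag{2}$$

where

$$G_j(x,z)=z_j\,g(x_j/z_j),\qquad g(t)=t-1+\mu\psi(t),\qquad\mu>0.\tag{3}$$

The original choice is $\psi(t)=1-1/t$, and Bnouhachem [3] takes $\psi(t)=\log t$. Throughout this paper, $\psi$ is any nondecreasing $C^2$ function with

$$1-1/t\le\psi(t)\le\log t,\quad\forall t>0.\tag{4}$$

In this normalization, the condition imposed in [1, 2] is $\mu<1$. Silva and Eckstein [8] allow many more barrier terms, but they also give the quadratic term at least the weight of the barrier term. Related methods for quasimonotone problems are studied in [4]. The restriction on $\mu$ makes the iterates Fejér monotone. We know of no earlier example showing that it is needed for convergence.

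The question is prompted by [3]. There $F$ is pseudomonotone, an approximate solution of (2) serves as a predictor, and a projection step corrects it. Although $\mu<1$ is assumed, the convergence proof uses only $\mu>0$ (see Section 5.1). Is this freedom due to the correction step, or does the exact iteration (2) also converge for every weight?

We show that it is due to the correction step. By a *cycle* we mean a periodic sequence that satisfies (2) with periodic positive step sizes and contains no solution of (1). Cycles exist in the following cases.

| Class of $F$ | Weight | Dimension | Step sizes | Result |
|---|---|---|---|---|
| pseudomonotone on $R^3_+$, unique solution | every $\mu>3$ | 3 | two values | Theorem 4.1 |
| quasimonotone, with a Minty solution | every $\mu>1$ (sharp) | depends on $\mu$ | constant | Theorem 5.1 |
| monotone and affine, unique solution | every $\mu\ge10^{75}$ | 2 | period five | Theorem 5.2 |

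Section 2 collects the tools and recalls why small weights give convergence. Section 3 introduces a family of pseudomonotone operators, and Section 4 finds a cycle for a member of this family. Section 5 treats the quasimonotone and monotone cases.

## 2. Preliminaries

Put $m=1+\mu$. By (3) and (4),

$$g(1)=0,\quad g'(1)=m,\quad g'\ge1,\quad g(0^+)=-\infty,\quad\lim_{t\to\infty}g(t)/t=1.\tag{5}$$

Thus $G_j(x,z)$ is close to $m(x_j-z_j)$ for a short step, but close to $x_j-z_j$ for a long step away from the boundary. The examples exploit this difference.

It also follows from (5) that $G(\cdot,z)$ maps $R^n_{++}$ bijectively onto $R^n$ and has a nonexpansive inverse.

**Definition 2.1** The map $F$ is *pseudomonotone* [7] on a convex set $\Omega$ if, for all $x,y\in\Omega$,

$$(y-x)^TF(x)\ge0\ \Rightarrow\ (y-x)^TF(y)\ge0.\tag{6}$$

It is *quasimonotone* if the conclusion holds whenever $(y-x)^TF(x)>0$. A point $y\ge0$ is a *Minty solution* if $(x-y)^TF(x)\ge0$ for all $x\ge0$.

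If $F$ is pseudomonotone on $R^n_+$, every solution of (1) is a Minty solution. The next lemma is Lemma 2.1 of [3] with its remainder kept.

**Lemma 2.1** *Let $x,z>0$, $y\ge0$ and $t_j=x_j/z_j$. Then*

$$(x-y)^TG(x,z)=\tfrac m2\left(\|x-y\|^2-\|z-y\|^2\right)+\tfrac{1-\mu}2\|x-z\|^2+\mu E,\tag{7}$$

*where*

$$E=\sum_jz_j^2\big(t_j\psi(t_j)-t_j+1\big)+\sum_jy_jz_j\big(t_j-1-\psi(t_j)\big).$$

*Every term in these two sums is nonnegative.*

*Proof* Expanding gives $\sum_j(x_j-y_j)z_j\psi(t_j)=E+(z-y)^T(x-z)$. Hence the left side of (7) equals

$$(x-y)^T(x-z)+\mu(z-y)^T(x-z)+\mu E.$$

Writing the two inner products in terms of norms gives (7). The signs follow from (4). □

The following result is essentially known [1, 3, 8]. We prove it in the form needed for sharpness in Theorem 5.1.

**Lemma 2.2** *Let $\mu<1$, or let $\mu=1$ and $\psi=\log$. If $F$ has a Minty solution, then every sequence satisfying (2) with $\inf\beta_k>0$ is bounded, and its cluster points solve (1). If moreover every solution is a Minty solution, the sequence converges.*

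*Proof* Let $y$ be a Minty solution, and apply (7) with $(x,z)=(x^{k+1},x^k)$. The left side is nonpositive. Therefore $\|x^k-y\|$ is nonincreasing, and the last two terms of (7) tend to zero. For $\mu<1$ this gives $x^{k+1}-x^k\to0$.

For $\mu=1$ and $\psi=\log$, let $(\bar x,\bar z)$ be a cluster point of $(x^{k+1},x^k)$. Since $E\to0$, each $j$ satisfies either $\bar x_j=\bar z_j$ or $\bar z_j=y_j=0<\bar x_j$. The second case is excluded by $\|\bar x-y\|=\|\bar z-y\|$. So again $x^{k+1}-x^k\to0$.

For any $y'\ge0$, (2) and (7) now give

$$\beta_k(y'-x^{k+1})^TF(x^{k+1})\ge\tfrac m2\left(\|x^{k+1}-y'\|^2-\|x^k-y'\|^2\right)\to0.$$

Hence cluster points solve (1). For the last assertion, take $y$ to be a cluster point. □

We verify pseudomonotonicity along lines, in the spirit of the first-order criteria of Crouzeix and Ferland [5].

**Lemma 2.3** *Let $F$ be $C^1$ on a convex set $\Omega$. Suppose that for each segment $[z,z+d]\subset\Omega$ there is a constant $C$ such that $f(t)=d^TF(z+td)$ satisfies $f'\ge-C|f|$ on $[0,1]$. Then $F$ is pseudomonotone on $\Omega$.*

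*Proof* Suppose $f(0)\ge0>f(1)$, and let $t_0$ be the last zero of $f$. On $[t_0,1]$ we have $f'\ge Cf$, so $e^{-Ct}f(t)$ is nondecreasing there. This gives $f(1)\ge0$, a contradiction. □

## 3. The proposed operator

In this section and the next, a point of $R^3_+$ is written as

$$x=(L+u,\ L+w,\ v),\qquad z=(u,w,v),$$

where $L>0$, and maps are expressed in the coordinates $z$.

For $0<\varepsilon\le1$ and $\kappa>0$, we start from the monotone affine map

$$F_0(z)=(w-\varepsilon v,\ -u,\ \varepsilon u+\kappa).\tag{8}$$

Its flow turns in the $(u,w)$ plane, and it lowers $v$ where $u>-\kappa/\varepsilon$. We add a term that lifts the iterate off the boundary at one place on each turn.

Let $a,b,M,s_+,s_-,\zeta>0$ and $\rho\in(0,1)$ satisfy

$$b+\zeta\le(1-\rho)a,\qquad s_+M\le\rho^2,\qquad s_-\kappa\le\rho^2/2.\tag{9}$$

Define

$$\ell(z)=a(u-1)+b-v,\qquad\tau(z)=\frac{w-\varepsilon v+\kappa a}{u}-\kappa a\quad(u>0).\tag{10}$$

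Then $\nabla\ell=(a,0,-1)$ and $\nabla\tau=u^{-1}\big(-(\tau+\kappa a),\,1,\,-\varepsilon\big)$. This yields the identity on which the construction rests:

$$F_0=-u^2\nabla\tau-\kappa\nabla\ell\qquad(u>0).\tag{11}$$

Let $\sigma_0(t)=\max\{s_+t,-s_-t\}$. By rounding its corner, choose $\sigma\in C^\infty(R)$ with

$$\sigma(0)=0,\qquad t\sigma'(t)\ge0,\qquad-s_-\le\sigma'\le s_+,\qquad\sigma\ge\sigma_0-\zeta.$$

Choose also a nondecreasing $\Pi\in C^\infty(R)$ that equals $0$ on $(-\infty,-\zeta]$ and $M$ on $[0,\infty)$. On the half-space $\{v\ge0\}$, set

$$F=F_0+p\,\nabla\ell,\qquad p=\begin{cases}\Pi(\chi),&u>0,\\0,&u\le0,\end{cases}\qquad\chi=\ell-\sigma(\tau).\tag{12}$$

**Lemma 3.1** *Under (9), the map $F$ is $C^\infty$, Lipschitz and pseudomonotone on $\{v\ge0\}$. The only solution of VI$(F,R^3_+)$ is $z=0$.*

*Proof* If $u\le\rho$ and $v\ge0$, then $\ell\le-\zeta$ by (9). Since $\sigma\ge0$, we have $p=0$ there, and so $F$ is smooth.

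Where $\Pi'(\chi)\ne0$, we have $u\ge\rho$ and $\sigma_0(\tau)\le\ell+2\zeta\le au+\zeta$. On that set $\tau/u$ is bounded, and hence so is $\nabla\tau$. Thus $\nabla p$ is bounded and $F$ is Lipschitz.

Take a segment with direction $d$, let $f=d^TF$, and denote derivatives along the segment by dots. The linear part of $F_0$ is skew-symmetric, so $\dot f=\dot p\,\dot\ell$. This vanishes where $u<\rho$. Where $u\ge\rho$, identity (11) gives

$$f=-u^2\dot\tau+(p-\kappa)\dot\ell.$$

Eliminating $\dot\tau$ from $\dot f=\Pi'(\chi)\big(\dot\ell-\sigma'(\tau)\dot\tau\big)\dot\ell$, we obtain

$$\dot f=\Pi'(\chi)\,\dot\ell^{\,2}\left(1-\frac{\sigma'(\tau)(p-\kappa)}{u^2}\right)+\frac{\Pi'(\chi)\sigma'(\tau)\dot\ell}{u^2}\,f.$$

Since $0\le p\le M$, we have $\sigma'(\tau)(p-\kappa)\le\max\{s_+M,s_-\kappa\}\le\rho^2$. The first term is therefore nonnegative. The coefficient of $f$ is bounded, so Lemma 2.3 applies.

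Finally, $F(0)=(0,0,\kappa)$, so $z=0$ is a solution. Any solution $z$ satisfies

$$0\ge z^TF(z)=\kappa v+p\,(\ell+a-b).$$

Where $p>0$ we have $\ell+a-b>a-b-\zeta>0$. Hence $v=0$, $p=0$ and $F(z)=(w,-u,\kappa)$. A solution has $F\ge0$, so $w\ge0$ and $x_2>0$. Complementarity gives $u=0$. Then $x_1>0$, which gives $w=0$. □

For a pseudomonotone map, equation (2) may have several solutions. The next lemma excludes this for the step sizes that we use.

**Lemma 3.2** *Assume (9), and let $\beta>0$ satisfy*

$$\beta<\tfrac12,\qquad\beta\varepsilon<a,\qquad s_+\beta\le\rho a/2,\qquad s_+\varepsilon\le\rho.\tag{13}$$

*Then, for every $\hat x>0$, the equation $\beta F+G(\cdot,\hat x)=0$ has exactly one solution in $R^3_{++}$.*

*Proof* For $q\in[0,M]$, consider the equation

$$\beta(F_0+q\nabla\ell)+G(\cdot,\hat x)=0.$$

The map $\beta F_0$ is a contraction and $G(\cdot,\hat x)^{-1}$ is nonexpansive. So this equation has a unique solution $z(q)$, continuous in $q$. The map $q\mapsto p(z(q))$ has a fixed point in $[0,M]$, which proves existence.

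Suppose that $z$ and $z'$ are distinct solutions. Their values of $p$ differ, say $r=\beta\big(p(z)-p(z')\big)>0$. Put $d=z'-z$ and subtract the two equations. Since $g'\ge1$, there are $D_1,D_2,D_3\ge1$ with

$$D_1d_u+\beta(d_w-\varepsilon d_v)=ra,\qquad D_2d_w=\beta d_u,\qquad D_3d_v=-r-\beta\varepsilon d_u.$$

It follows that

$$\left(D_1+\frac{\beta^2}{D_2}+\frac{\beta^2\varepsilon^2}{D_3}\right)d_u=r\left(a-\frac{\beta\varepsilon}{D_3}\right)>0.$$

Thus $d_u>0$, $0<d_w\le\beta d_u$ and $d_v<0$. As $p(z)>0$, we have $u\ge\rho$ on the whole segment $[z,z']$. Along it, $\tau\sigma'(\tau)\ge0$, (9) and (13) give

$$\begin{aligned}\dot\chi&=ad_u-d_v-\frac{\sigma'(\tau)}u\big(d_w-\varepsilon d_v-(\tau+\kappa a)d_u\big)\\&\ge\Big(a-\frac{s_+\beta+s_-\kappa a}\rho\Big)d_u+\Big(1-\frac{s_+\varepsilon}\rho\Big)|d_v|\ge0.\end{aligned}$$

Hence $p(z')\ge p(z)$, which contradicts $r>0$. □

## 4. Nonconvergence analysis

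Let $\mu>3$. We first generate many short steps with $F_0$. We then select $a$ and $M$ so that one longer step returns to the starting point. The parameters are fixed in the order $(c,\delta,\rho)$, $\varepsilon$, $b$, $L$, $N$, $\zeta$.

Because $m>4$, there are $c>1$ and $\delta,\rho\in(0,1)$ with

$$(1-\rho)\,\frac m2\Big(\frac1{1+c}-\delta^2\Big)>1.\tag{14}$$

This is the only use of $\mu>3$. For $\varepsilon>0$, put

$$\kappa=c\varepsilon,\qquad\lambda=\varepsilon+\kappa,\qquad s_+=2\lambda,\qquad s_-=4/\delta,$$

$$\bar M=\lambda+\frac1{m(\delta+\varepsilon)},\qquad\alpha=\frac{(1+c)^{-1}+\varepsilon^2-\delta^2}{2(\delta+\varepsilon)\bar M}.$$

As $\varepsilon\to0$, the number $(1-\rho)\alpha$ tends to the left side of (14). We may therefore fix $\varepsilon$ so small that

$$(1-\rho)\alpha>1,\qquad s_+\bar M<\rho^2,\qquad s_-\kappa<\rho^2/2,\qquad4ms_+<\rho.\tag{15}$$

In particular, $\kappa<\delta/8$ and $\varepsilon<\lambda<1/(8m)$.

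For small $b>0$, define a curve $z(t)$, $0\le t\le T$, in two pieces.

**Descent.** Starting from $P=(1,\varepsilon b,b)$, solve $\dot z=-F_0(z)$ until the first time $T_1$ at which $v=0$.

**Rotation.** Continue with $(\dot u,\dot w)=(-w,u)$ and $v=0$. Stop at the first time $T$ at which $u>0$ and $w=-\delta b$. Write $z(T)=(u_T,-\delta b,0)$.

Set

$$\bar\beta=m(\delta+\varepsilon)b,\qquad\bar a=\frac{m(u_T-1)}{\bar\beta\bar M}.\tag{16}$$

Call a point *clear* if $\ell<0$ there, or if $u>0$ and $\ell<\sigma_0(\tau)$. This is an open condition on $(z,a)$. At a clear point, $p=0$ for all sufficiently small $\zeta$. Note that $\ell(P)=\tau(P)=0$ for every $a$.

**Lemma 4.1** *For all sufficiently small $b$, the curve is well defined, lies in $\{u^2+w^2<c^2\}$, and satisfies*

$$b<(1-\rho)\bar a,\qquad\bar\beta<\min\{\tfrac12,\,2m\bar a\}.\tag{17}$$

*For $a=\bar a$, every point $z(t)$ with $0<t\le T$ is clear.*

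*Proof* On $[0,2b/\lambda]$, the solution of $\dot z=-F_0(z)$ has $w,v=O(b)$. Consequently,

$$\dot u=O(b),\qquad u=1+O(b^2),\qquad\dot w=1+O(b^2),\qquad\dot v=-\lambda+O(b^2).$$

Hence $T_1=b/\lambda+O(b^3)$, and for small $b$ we have $w(T_1)\ge b/\lambda$. Also $\int_0^{T_1}v\,dt=b^2/(2\lambda)+O(b^4)$.

During the descent, $\frac d{dt}\|z\|^2=-2\kappa v$. Since $1-\kappa/\lambda=(1+c)^{-1}$, the radius $R$ of the rotation satisfies

$$R^2=1+\big((1+c)^{-1}+\varepsilon^2\big)b^2+O(b^4).$$

So the curve lies in $\{u^2+w^2<c^2\}$ for small $b$. From $u_T^2=R^2-\delta^2b^2$ and (16) we get $\bar a=\alpha b+O(b^3)$. Now (17) follows from (15) and $\bar\beta<2mb$.

Let $a=\bar a$. During the descent, $\dot\ell=\lambda+O(b^2)$ and $\dot\tau=1+\varepsilon\lambda+O(b^2)$. Thus $\ell-s_+\tau$ decreases strictly from zero, and these points are clear.

It remains to consider a point of the rotation with $\ell\ge0$. There

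$$\rho<u\le R,\qquad|a(1-u)|\le b,\qquad\ell\le b+O(b^3),\qquad u\tau=w+\kappa a(1-u).$$

Since $u>0$, either $w\ge b/\lambda$ or $w\le-\delta b$. In these two cases we have, respectively,

$$s_+\tau\ge\frac{2(1-\kappa\lambda)b}R,\qquad-s_-\tau\ge\frac{4(\delta-\kappa)b}{\delta R}.$$

Both bounds exceed $3b/2$ for small $b$, so the point is clear. □

Fix such a $b$. The next lemma shows that short LQP steps follow the curve.

**Lemma 4.2** *Fix $L>2c$. For large $N$, let $h=T/N$, and let $z^0=P,z^1,\dots,z^N$ be generated by (2) with the map $F_0$ and the step size $mh$. Then*

$$\max_{0\le k\le N}\|z^k-z(kh)\|\to0\qquad(N\to\infty).$$

*Proof* The iterates exist by the contraction argument in Lemma 3.2. Since $g'\ge1$, we have $\|z^{k+1}-z^k\|\le mh\|F_0(z^{k+1})\|$. As $F_0$ is affine, the iterates are bounded and their increments are $O(h)$, uniformly in $k$ and $N$. Taylor's formula and $g'(1)=m$ then give

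$$z_j^{k+1}=z_j^k-hF_{0,j}(z^k)+O(h^2),\tag{18}$$

uniformly as long as $x_j^k$ is bounded away from zero.

Fix $T'<T_1$. On $[0,T']$ the curve lies in the open orthant, and (18) is Euler's scheme with local error $O(h^2)$. Uniform convergence on $[0,T']$ follows.

Choose $c'<c$ such that the whole curve lies in $\{u^2+w^2<c'^2\}$. After time $T'$, and as long as $z^k$ remains in this set,

$$F_{0,3}(z^{k+1})=\varepsilon(u^{k+1}+c)>0.$$

Hence $0<v^{k+1}<v^k$, so both $v^k$ and $v(kh)$ lie in $[0,v(T')+o(1)]$.

The curve satisfies $(\dot u,\dot w)=(-w+\varepsilon v,u)$ on both pieces, and (18) holds for $j=1,2$. The discrete Gronwall inequality gives

$$\|z^k-z(kh)\|\le Cv(T')+o(1),$$

with $C$ independent of $T'$. For $T'$ near $T_1$ and large $N$, this keeps $z^k$ in the above set up to $k=N$. Letting $T'\uparrow T_1$ completes the proof. □

We can now prove the main result.

**Theorem 4.1** *Let $\psi$ satisfy (4), and let $\mu>3$. There are a $C^\infty$ Lipschitz map $F$, pseudomonotone on $R^3_+$, and numbers $0<\beta'<\beta''$ with the following properties.*

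*(a) VI$(F,R^3_+)$ has exactly one solution.*

*(b) For every $x^k>0$ and $0<\beta_k\le\beta''$, equation (2) has exactly one solution.*

*(c) The method (2) has a cycle, consisting of $N$ steps of size $\beta'$ followed by one step of size $\beta''$.*

*Proof* Take the iterates of Lemma 4.2, which do not depend on $a$, $M$ or $\zeta$. By that lemma, (5) and (16),

$$\lim_{L\to\infty}\lim_{N\to\infty}G(x^0,x^N)=\big(m(1-u_T),\ m(\delta+\varepsilon)b,\ b\big)=\bar\beta\,(-\bar M\bar a,\ 1,\ \bar M-\lambda).$$

The third component is $b$ rather than $mb$, because $v^N\to0$ and $g(t)/t\to1$. Define $(\beta'',M,a)$ by

$$G(x^0,x^N)=\beta''(-Ma,\ 1,\ M-\lambda).\tag{19}$$

By taking $L$ large and then $N$ large, we make $(\beta'',M,a)$ as close as we wish to $(\bar\beta,\bar M,\bar a)$. In view of (15) and (17), we may assume

$$b<(1-\rho)a,\qquad s_+M<\rho^2,\qquad\beta':=mh<\beta''<\min\{\tfrac12,2ma\}.\tag{20}$$

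We claim that $z^1,\dots,z^N$ may also be assumed clear. Since $F_0(P)=(0,-1,\lambda)$, at $P$ we have

$$\nabla(\ell-s_+\tau)^TF_0=-\lambda+2\lambda(1+\varepsilon\lambda)>\lambda.$$

So this quantity exceeds $\lambda/2$ on a closed ball $U\subset\{u>0,\,v>0\}$ centred at $P$, for all $a$ in a compact interval $I$ around $\bar a$. Choose $t_0>0$ with $z([0,t_0])$ in the interior of $U$. By Lemma 4.1 and compactness, after shrinking $I$, some neighbourhood of $z([t_0,T])$ is clear for all $a\in I$. These choices are independent of $L$ and $N$.

Now take $L$, and then $N$, so large that $a\in I$ and the following two statements hold. The iterates with $kh\ge t_0$ lie in that neighbourhood, by Lemma 4.2. Along the earlier iterates, $\ell-s_+\tau$ decreases strictly from zero, by (18). This proves the claim.

Finally, choose $\zeta>0$ so small that $b+\zeta\le(1-\rho)a$, and that each of $z^1,\dots,z^N$ satisfies either $\ell\le-\zeta$ or $\ell-\sigma_0(\tau)\le-2\zeta$. Define $F$ by (12). By (15) and (20), condition (9) holds, and (13) holds for all $\beta\le\beta''$. Lemmas 3.1 and 3.2 give the stated properties of $F$, together with (a) and (b).

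At $z^1,\dots,z^N$ we have $F=F_0$, so the first $N$ steps satisfy (2) for $F$. At $P$ we have $\chi=0$ and $p=M$, and therefore

$$F(P)=(Ma,\ -1,\ \lambda-M).$$

By (19), $\beta''F(P)+G(x^0,x^N)=0$. Hence $x^{N+1}=x^0$. All these points have $v>0$, so none of them is the solution. □

*Remark 4.1* Multiplying $F$ by a positive function preserves pseudomonotonicity and the solution set. Take a smooth positive factor that equals $\beta''$ at $P$ and $\beta'$ outside a small ball around $P$. The same points then form a cycle with $\beta_k\equiv1$. For this modified map we do not claim that the subproblems are uniquely solvable.

*Remark 4.2* The map is pseudomonotone on a half-space containing $R^3_+$, while the definition in [3] is stated on all of $R^n$. Neither the method nor the proofs in [3] use values of $F$ outside the orthant.

## 5. Quasimonotone and monotone problems

The proof in [3] uses pseudomonotonicity only to know that solutions are Minty solutions, which is also the hypothesis of [9]. Under this hypothesis, and for quasimonotone maps, the threshold can be determined exactly.

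**Theorem 5.1** *Let $\psi$ satisfy (4), and let $\mu>1$. For every sufficiently large $n$ there are $C^\infty$ Lipschitz maps $F,\hat F:R^n\to R^n$, for each of which (2) has a cycle with $\beta_k\equiv1$, such that*

*(a) $F$ is quasimonotone and $0$ is a Minty solution;*

*(b) the only solution of VI$(\hat F,R^n_+)$ is $0$, and it is a Minty solution.*

*Consequently, for $\psi=\log$, Lemma 2.2 holds in all dimensions for either of these classes if and only if $\mu\le1$.*

*Proof* Fix $t\in(1/\mu,1)$ and put $\gamma=-g(t)$. By (4), $\gamma\ge m(1-t)$, so

$$S:=\frac{\gamma t}{1-t^2}\ge\frac{mt}{1+t}>1.$$

Let $[i]\in\{0,\dots,n-1\}$ denote the residue of $i$ modulo $n$, and define

$$x_j^k=t^{[k-j]},\qquad f^k=-G(x^k,x^{k-1}).$$

At each step the smallest coordinate jumps to $1$, and the others are multiplied by $t$. With $r=[k-j]$, we have $f_j^k=\gamma t^{r-1}$ if $r\ge1$. If $r=0$, then $f_j^k=-J_n$, where $J_n=t^{n-1}g(t^{1-n})\to1$. Therefore, uniformly for $0\le l\le n/2$,

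$$(f^k)^Tx^{k+l}=-J_nt^l+\gamma\sum_{r=1}^{n-1}t^{r-1+[r+l]}=(S-1)t^l+o(1).$$

Indeed, $[r+l]=r+l$ for $r<n/2$, and the other terms sum to $O(t^{n/2})$.

For large $n$ there are thus disjoint small balls $B_k\subset R^n_{++}$ centred at $x^k$, indexed modulo $n$, such that

$$(f^k)^Tx>0,\qquad(f^k)^T(x'-x)<0\qquad(x\in B_k,\ x'\in B_{k+l},\ 1\le l\le n/2).\tag{21}$$

Take smooth $\theta_k:R^n\to[0,1]$ supported in $B_k$ with $\theta_k(x^k)=1$, and set

$$F(x)=\sum_{k=1}^n\theta_k(x)f^k,\qquad\hat F(x)=F(x)+\Big(1-\sum_{k=1}^n\theta_k(x)\Big)x.$$

Both maps equal $f^k$ at $x^k$, so (2) holds. Since $(f^k)^Tx^k>0$, no $x^k$ is a solution. By (21), $x^TF(x)\ge0$ for all $x$, and $x^T\hat F(x)>0$ for $x\ne0$. This gives (b) and the Minty property in (a).

If $F$ were not quasimonotone, there would be $x,x'$ with $(x'-x)^TF(x)>0$ and $(x-x')^TF(x')>0$. Both points would lie in the balls. They cannot lie in the same ball, where $F$ has a fixed direction. Of two different balls, one is at most $n/2$ places ahead of the other, and then (21) gives a contradiction. □

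*Remark 5.1* The map $F$ vanishes on an open set and is not pseudomonotone. We do not claim unique solvability of the subproblems in Theorem 5.1. However, by (21), implication (6) holds for every pair of points in $\{0,x^1,\dots,x^n\}$. So a convergence proof that applies (6) only to iterates and a solution cannot go beyond $\mu=1$.

We turn to monotone problems, the setting of [1]. The optimality system of the linear program $\max\{x_1:0\le x_1\le L\}$ is VI$(F,R^2_+)$ with

$$F(x)=(x_2-1,\ L-x_1).\tag{22}$$

This map is monotone, and the only solution is $x^*=(L,1)$. Since $G(\cdot,z)$ is strongly monotone, (2) has at most one solution.

**Theorem 5.2** *Let $\psi$ satisfy (4), let $L=10^{25}$ and let $\mu\ge L^3$. Then (2) has a cycle of length five for the map (22).*

*Proof* We may replace $g$ by $\tilde g=g/\mu$, since this only rescales the step sizes. By (4),

$$\begin{aligned}1-1/t&\le\tilde g(t)\le\log t+t/L^3&&(t\ge1),\\\log(1/t)&\le|\tilde g(t)|\le1/t-1+L^{-3}&&(t\le1).\end{aligned}$$

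The vector $F(x)$ is orthogonal to $x-x^*$. Hence a move from $z$ to $x$ satisfies (2) with some positive step size whenever

$$(x-x^*)^TG(x,z)=0,\qquad(x_1-z_1)(1-x_2)>0.\tag{23}$$

Let $H=L^{3/2}$, and let $\eta\in(2/L,\,2.1/L)$ solve $\eta(L-\eta)=2$. We seek a cycle

$$x^0=(\eta,2),\quad x^1=(2\eta,q),\quad x^2=(L+u,\tfrac78),\quad x^3=(r,H),\quad x^4=(s\eta,2s),$$

with $\frac14<q<\frac34$, $0<u<L$, $L<r<L+u/2$ and $1<s<H/4$. In these ranges the inequality in (23) holds at all five moves. We solve the equations in (23) in turn, by the intermediate value theorem.

**Step 1.** The move $x^0\to x^1$ requires

$$\eta\,\tilde g(2)(L-2\eta)=2|\tilde g(q/2)|(1-q).$$

The left side lies in $(0.9,1.4)$. The right side exceeds $3$ at $q=\frac14$ and is below $0.9$ at $q=\frac34$. This gives $q$.

**Step 2.** The move $x^1\to x^2$ requires

$$2\eta u\,\tilde g\Big(\frac{L+u}{2\eta}\Big)=\frac q8\,\tilde g\Big(\frac7{8q}\Big).$$

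The right side is less than $1$, and it is at least $\frac q8(1-\frac{8q}7)>\frac1{75}$. The left side is $0$ at $u=0$ and exceeds $1$ at $u=L$. This gives $u$. The left side is at most $10u(\log L)/L$, so

$$u>\frac L{750\log L}.\tag{24}$$

**Step 3.** The move $x^2\to x^3$ requires

$$(L+u)\Big|\tilde g\Big(\frac r{L+u}\Big)\Big|(r-L)=\tfrac78\,\tilde g(8H/7)(H-1).$$

The right side lies in $(0,2H\log L)$. The left side is $0$ at $r=L$ and at least $u^2/4$ at $r=L+u/2$. Since $\sqrt L>8\cdot750^2(\log L)^3$, (24) implies $u^2/4>2H\log L$. This gives $r$.

**Step 4.** The move $x^3\to x^4$ requires

$$r\,|\tilde g(s\eta/r)|\,(L-s\eta)=H\,|\tilde g(2s/H)|\,(2s-1).$$

At $s=1$ the left side is the larger one, because $\eta/r<2/H$ and $r(L-\eta)>H$. At $s=H/4$ the left side is at most $r^2L/(s\eta)\le8L^{5/2}$, while the right side is at least $L^3/4$. This gives $s$.

**Step 5.** Since $x^4=sx^0$, the vector $G(x^0,x^4)$ is a multiple of $x^0$. Moreover,

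$$(x^0-x^*)^Tx^0=2-\eta(L-\eta)=0.$$

So the move $x^4\to x^0$ satisfies (23), and the cycle closes. □

We have not tried to optimize the constant in Theorem 5.2.

### 5.1. Comparison with other results

(1) The convergence theorem of [1] allows arbitrary step sizes bounded away from zero. By Theorem 5.2, it cannot be extended to all weights, even for affine problems in the plane with step sizes that are also bounded above.

(2) In [3], Lemmas 2.1, 3.1 and 4.2 and Theorem 3.1 hold for every $\mu>0$ with unchanged proofs. The proof of Theorem 4.1 of [3] mentions $\mu<1$, but it needs only $1+\mu\ge1$. Thus, for $\psi=\log$ and exact predictors, the prediction–correction method converges on the problems of our Theorems 4.1 and 5.2. It does so with the same weights and step sizes for which (2) cycles.

(3) Constructing a finite orbit first and fitting an operator to it afterwards is an established way to disprove convergence; see [6] for first-order optimization methods. Here the fitting must preserve pseudomonotonicity, which is not stable under sums. Identity (11) is what makes this possible.

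## 6. Concluding remarks

The exact LQP method needs a bound on its logarithmic weight, whereas the prediction–correction method of [3] does not. For quasimonotone maps with a Minty solution, the critical weight is exactly $1$. For pseudomonotone maps and $\psi=\log$, the method converges when $\mu\le1$ and can cycle when $\mu>3$. We have not decided the range $1<\mu\le3$. By Remark 5.1, a convergence proof in that range would have to use pseudomonotonicity at points other than the iterates and a solution.
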